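\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Cc}{C_{\mathrm{chk}}}
\newcommand{\Cs}{C_{\mathrm{syn}}}
\newcommand{\Bt}{B_{\mathrm{true}}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{The Price of a Witness in Statistical Model Checking of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PCTL formula $\mathbf{P}^{\max}_{>p}(\mathsf a_1\mathbf U_T\mathsf a_2)$ asserts that a Markov decision process has a feasible policy, and statistical model checkers confirm it by certifying one. We ask how much can be saved by confirming the formula without certifying any policy. The price of a witness is the ratio between the optimal high-confidence sample costs of the two tasks on a given model with known topology. For unbounded until, we prove that the price never exceeds the number of states, and that this is tight up to a constant factor. For bounded until, no function of the number of states bounds it. At a constant margin from the threshold, its worst case is $T$ up to logarithmic factors, and this is attained with $O(\log T)$ states and a single binary decision. Checking can thus be exponentially cheaper than synthesis. On any fixed model and horizon, however, the price tends to one as the threshold approaches the optimal value.
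\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical model checking (SMC) decides temporal specifications from samples of a system whose transition probabilities are unknown. On a Markov decision process (MDP), a basic specification in Probabilistic Computation Tree Logic (PCTL) is
\begin{equation}\label{eq:spec}
\mathbf{P}^{\max}_{>p}(\mathsf a_1\mathbf U_T\mathsf a_2),\qquad T\in\{1,2,\dots\}\cup\{\infty\}.
\end{equation}
It holds if some policy is \emph{feasible}, that is, reaches $\mathsf a_2$ through $\mathsf a_1$ within $T$ steps with probability greater than $p$.

Wang, Roohi, West, Viswanathan and Dullerud~\cite{wang} check~\eqref{eq:spec} by learning such a policy. In their finite-horizon experiments, confirming~\eqref{eq:spec} is much faster than refuting it. Their explanation~\cite[Remark~4]{wang} is that a confirmation has to evaluate only one policy, while a refutation has to evaluate all of them. This suggests a further question: \emph{does a confirmation have to evaluate even one?} The question also concerns the methods that solve a robust MDP built from confidence sets~\cite{ashok,kueffner}, because their lower bound on the optimal value is the guaranteed value of some policy.

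For multi-armed bandits, which correspond to $T=1$, nothing can be saved. At high confidence, showing that some arm is beyond a threshold~\cite{kkg} costs as much as naming such an arm~\cite{dk}. The general theory of such costs~\cite{chernoff,gk,dk} expresses each as the value of a game, and we rely on it below. For MDPs, Ariu et al.~\cite{ariu} determine the cost of testing one given policy under a fixed sampling allocation. We know of no published comparison of the two costs for~\eqref{eq:spec}.

Related separations are known in other settings. In linear contextual bandits, the optimal value can be estimated from a number of samples sublinear in the dimension, too few to learn a good policy~\cite{kong}. In optimal stopping, bounding the optimum can save a logarithmic factor over learning~\cite{stopping}. In graph search, certifying the first decision can take exponentially fewer expansions than identifying the best leaf~\cite{pelissier}.

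We call the ratio of the cost of synthesis to the cost of checking the \emph{price of a witness}. For MDPs with $N$ nontrivial states, we prove the following.
\begin{itemize}
\item For $T<\infty$, with the threshold and its margin from the optimal value bounded below, the price is $O(T\log T)$. It can be $\Omega(T/\log^4T)$ with $O(\log T)$ states, and $\Omega(\sqrt T)$ with twelve states (Theorems~\ref{thm:finup} and~\ref{thm:finlow}).
\item For $T=\infty$, the price is at most $N$ on every instance, and it can be $\Omega(N)$ (Theorems~\ref{thm:infup} and~\ref{thm:inflow}).
\item For a fixed MDP and horizon, the price tends to $1$ as the margin tends to $0$ (Theorem~\ref{thm:local}).
\end{itemize}
The lower bounds allow randomized and history-dependent witnesses. They imply that every SMC method that confirms a bounded until through the guaranteed value of a policy can be exponentially far from optimal, whatever confidence sets and sampling rule it uses.

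Two ingredients come from elsewhere. The bound $N$ uses the saddle point of rectangular robust MDPs~\cite{iyengar,nilim}. Those papers also distinguish constant from time-varying uncertainty, and our finite-horizon example exploits the difference. The $\Omega(N)$ example uses the mechanism that separates deterministic from randomized certificate complexity of Boolean functions~\cite{aaronson}.

Section~\ref{sec:prelim} defines the two tasks. Section~\ref{sec:price} treats single, finite and infinite time horizons, Section~\ref{sec:local} treats small margins, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Markov Decision Process}

An MDP has a finite state set $S$, an initial state $s_0$, and finitely many allowed actions at each state. Let $S_1$ be the states labeled $\mathsf a_2$, and $S_0$ those labeled by neither $\mathsf a_1$ nor $\mathsf a_2$. We make these states absorbing, assume $s_0\notin S_0\cup S_1$, and set $N=|S\setminus(S_0\cup S_1)|$.

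A \emph{row} is a pair $x=(s,a)$ with $s\notin S_0\cup S_1$ and $a$ allowed at $s$. A \emph{model} $Q$ assigns a successor distribution $Q_x$ to each row. As in the experiments of~\cite{wang} and in~\cite{kueffner}, the topology, meaning the support of every row, is known. We write $\Q$ for the set of models with exactly this topology and $P\in\Q$ for the true model.

Logarithms are natural, and $D_x(P,Q)=\mathrm{KL}(P_x\|Q_x)$. If a successor has probability $\alpha$ under $P_x$ and $q$ under $Q_x$, then
\begin{equation}\label{eq:term}
D_x(P,Q)\ge\alpha\log(\alpha/q)-\alpha+q,
\end{equation}
because these terms are nonnegative and sum to $D_x(P,Q)$.

\subsection{Until Specifications}

A policy $\pi$ may use the history and may randomize. Let $V^\pi(Q)$ be its probability of reaching $S_1$ from $s_0$ within $T$ steps, and let $V^*(Q)=\sup_\pi V^\pi(Q)$. For $p\in(0,1)$, formula~\eqref{eq:spec} holds in $Q$ iff $V^*(Q)>p$. We write $V_t(s)$ for the optimal value under $P$ from state $s$ with $t$ steps left. It is nondecreasing in $t$.

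Let $\Pi_0$ be the finite set of deterministic policies that depend only on the state and the time (if $T<\infty$), or only on the state (if $T=\infty$). It is standard~\cite[Ch.~10]{bk} that $V^*=\max_{\pi\in\Pi_0}V^\pi$. For $\pi\in\Pi_0$, the function $V^\pi$ is rational and has no poles on $\Q$. In particular, $V^*$ is continuous on $\Q$.

\subsection{Checkers and Synthesizers}

A procedure repeatedly selects a row $x$ and draws a fresh sample from it. It may be adaptive and randomized. Let $\tau_x$ be the number of samples it draws from $x$, and let $\tau=\sum_x\tau_x$.

\begin{definition}
A \emph{checker} answers true or false. A \emph{synthesizer} answers false or returns a policy. The sets of models on which these answers are wrong are
\begin{gather*}
\Bt=\{Q:V^*(Q)\le p\},\qquad B_{\mathrm{false}}=\Q\setminus\Bt,\\
B_\pi=\{Q:V^\pi(Q)\le p\}.
\end{gather*}
A procedure is \emph{$\delta$-correct} if, for every $Q\in\Q$, it answers wrongly with probability at most $\delta$, and it stops almost surely whenever $V^*(Q)\ne p$.
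\end{definition}

The condition $V^*(Q)\neq p$ is Assumption~1 of~\cite{wang}.

\begin{definition}
Let $V^*(P)>p$. The cost $\Cc$ is the infimum of
\[
\limsup_{\delta\to0}\ \E_P[\tau]/\log(1/\delta)
\]
over all families of $\delta$-correct checkers. The cost $\Cs$ is the same infimum over synthesizers. When $\Cc>0$, the \emph{price of a witness} is $\Cs/\Cc$.
\end{definition}

A synthesizer becomes a checker if it says true in place of returning a policy. Hence $\Cc\le\Cs$.

\begin{remark}\label{rem:robust}
Suppose a method keeps a set $\mathcal U$ that contains the true model at all times with probability $1-\delta$. Suppose it answers true only when $\sup_\pi\inf_{Q\in\mathcal U}V^\pi(Q)>p$, as it does if it uses robust value iteration~\cite{kueffner}. It can then return a policy with no further samples, so its cost is at least $\Cs$. The same holds for the lower Bellman recursion of~\cite{wang}, when its one-step bounds are valid over all iterations: the policy that is greedy for the lower Q-function achieves at least the lower value.
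\end{remark}

\section{The Price of a Witness}\label{sec:price}

We first reduce both costs to information rates. This step adapts standard arguments~\cite{chernoff,gk,dk}. We give the proofs because the set of possible answers is infinite.

For a probability vector $w$ on the rows and a set $B\subseteq\Q$, let
\[
I(P,w,B)=\inf_{Q\in B}\sum_xw_xD_x(P,Q),
\]
with $\inf\emptyset=\infty$. Algorithm~\ref{alg} estimates the model, selects the answer $o$ that looks cheapest to verify, and verifies it on fresh samples. It is a checker or a synthesizer according to the answers it is allowed. We count only its samples, and make no claim about its running time.

\begin{algorithm}[t]
\caption{Checking or synthesis for~\eqref{eq:spec}}\label{alg}
\begin{algorithmic}[1]
\Require Allowed answers, and $\delta,\varepsilon\in(0,1)$.
\State $\ell\gets\max\{1,\log(1/\delta)\}$.
\For{$j=1,2,\dots$}
\State $\ell_j\gets2^{j-1}\ell$.
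\State Sample each row $\lceil\sqrt{\ell_j}\rceil$ times, giving frequencies $\hat P$.
\State Find the least integer $n\in[1,\ell_j^2]$ for which some $o,w$ satisfy $nI(\hat P,w,B_o)\ge(1+\varepsilon)\ell_j$. If there is none, go to the next round.
\State Draw $n_x=\lceil nw_x\rceil+\lceil\sqrt{\ell_j}\rceil$ fresh samples of each row $x$, giving frequencies $\tilde P$.
\State Return $o$ if $\inf_{Q\in B_o}\sum_xn_xD_x(\tilde P,Q)$ is at least $\ell+j\log2+|S|\sum_x\log(n_x+1)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rates}
If $V^*(P)>p$, then $\Cc=1/\sup_wI(P,w,\Bt)$, and $\Cs\le1/I(P,w,B_\pi)$ for all $\pi$ and $w$. Algorithm~\ref{alg} is $\delta$-correct and attains these bounds within a factor $(1+\varepsilon)^2$ on all such $P$.
\end{theorem}

\begin{proof}
\emph{Correctness.} Condition on the choices in line~5. Under a model $Q$, there are at most $\prod_x(n_x+1)^{|S|}$ possible values of $\tilde P$, and each has probability at most $\exp(-\sum_xn_xD_x(\tilde P,Q))$~\cite[Sec.~11.1]{ct}. So round $j$ answers wrongly with probability at most $2^{-j}\delta$.

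\emph{Cost.} Let $V^*(P)\ne p$. By continuity, some $B_o$ misses a neighborhood of $P$, so $R=\sup_{o,w}I(P,w,B_o)$ is positive. Fix $r\in(0,R)$. For each $\xi>0$, there is a neighborhood $U$ of $P$ such that
\[
D_x(P',Q)\ge(1-\xi)D_x(P'',Q)-\xi
\]
for all $P',P''\in U$, all $Q\in\Q$ and all $x$. To see this, write the divergence as cross-entropy minus entropy. The terms of the cross-entropy are nonnegative, the entrywise ratios $P'_x/P''_x$ are close to $1$, and entropy is continuous.

Take $\xi$ small in terms of $r$ and $\varepsilon$. Suppose that $\hat P,\tilde P\in U$ and that $\ell_j$ is large. Then line~5 finds $n\le(1+\varepsilon)^2\ell_j/r+1$, and the statistic in line~7 is at least
\[
(1-\xi)(1+\varepsilon)\ell_j-\xi n\ge(1+\varepsilon/2)\ell_j.
\]
The threshold is at most $\ell_j+O(\log\ell_j)$, so the algorithm stops.

By Hoeffding's inequality, $\hat P$ or $\tilde P$ falls outside $U$ with probability $O(e^{-c\sqrt{\ell_j}})$ for some $c>0$. Round $j$ always uses $O(\ell_j^2)$ samples. Thus the algorithm stops almost surely, and $\E_P[\tau]\le(1+\varepsilon)^2\ell/r+o(\ell)$. Now let $r\uparrow R$.

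\emph{Lower bound.} Consider any procedure with $\E_P[\tau]<\infty$, and an event $F$ on which it returns an answer from a given set. For every $Q\in\Q$,
\begin{equation}\label{eq:com}
\sum_x\E_P[\tau_x]D_x(P,Q)\ge\pr_P(F)\log\frac1{\pr_Q(F)}-\log2.
\end{equation}
Indeed, by Wald's identity the left side is the expected log-likelihood ratio of the observations. The log-sum inequality, applied to $F$ and to $\{\tau<\infty\}\setminus F$, gives~\eqref{eq:com}.

Apply this with $F$ the answer true, $Q\in\Bt$, and $w_x=\E_P[\tau_x]/\E_P[\tau]$. We obtain $\E_P[\tau]\,I(P,w,\Bt)\ge(1-\delta)\log(1/\delta)-\log2$.
\end{proof}

A lower bound for checking needs one model that defeats all policies. For synthesis, different policies may be defeated by different models.

\begin{lemma}\label{lem:cover}
Let $V^*(P)>p$ and $Q^1,\dots,Q^n\in\Q$. Suppose that every policy $\pi$ has $V^\pi(Q^i)\le p$ for at least $k$ indices $i$, and that $\sum_iD_x(P,Q^i)\le\kappa$ for every row $x$. Then every $\delta$-correct synthesizer satisfies
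\[
\kappa\,\E_P[\tau]\ge k(1-\delta)\log(1/\delta)-n\log2.
\]
In particular, $\Cs\ge k/\kappa$.
\end{lemma}

\begin{proof}
Let $F_i$ be the event that a policy infeasible for $Q^i$ is returned. Then $\pr_{Q^i}(F_i)\le\delta$ and $\sum_i\pr_P(F_i)\ge k(1-\delta)$. Sum~\eqref{eq:com} over $i$.
\end{proof}

\subsection{Single Time Horizon}

For $T=1$ we recover the bandit case~\cite{kkg,dk}. For a row $x$ at $s_0$, let $k_x=\inf\{D_x(P,Q):Q_x(S_1)\le p\}$. The rows can be changed independently, so $I(P,w,\Bt)\le\max_xk_x$ for all $w$. The policy that plays a maximizing row has rate $\max_xk_x$ when only that row is sampled. Hence $\Cs=\Cc$.

\subsection{Finite Time Horizon}

In general, the price is at most nearly linear in the horizon, provided the margin is not small.

\begin{theorem}\label{thm:finup}
If $T<\infty$ and $\Delta=V^*(P)-p>0$, then
\[
\Cs\le\frac{T\log(T/p)}{2\Delta^2}\,\Cc.
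\]
\end{theorem}

\begin{proof}
Let $\pi\in\Pi_0$ be optimal for $P$. If $V^*(P)=1$, then $\pi$ succeeds on every path, so $B_\pi=\emptyset$ and $\Cs=0$. Assume $V^*(P)<1$.

Let $m_x$ be the expected number of uses of row $x$ by $\pi$ under $P$, so that $\sum_xm_x\le T$. For $Q\in B_\pi$, the divergence between the laws of the path under $P$ and $Q$ is $\sum_xm_xD_x(P,Q)$. By Pinsker's inequality it is at least $2\Delta^2$. Taking $w$ proportional to $m$ gives $\Cs\le T/(2\Delta^2)$.

Call $\min\{t:V_t(s)=1\}$ the \emph{rank} of $s$; it may be infinite. The rank of $s_0$ exceeds $T$. If $s$ has rank greater than $t\ge1$, then every row at $s$ has a successor of rank greater than $t-1$.

Let $Q_x$ follow $P_x$ with probability $p/T$, and otherwise move to a successor of largest rank. Under any policy, with probability at least $1-p$ all moves up to time $T$ are of the second kind, and then $S_1$ is not reached. So $Q\in\Bt$. Since $D_x(P,Q)\le\log(T/p)$ for all $x$, we get $\Cc\ge1/\log(T/p)$.
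\end{proof}

We now show that the factor $T$ is needed. Consider a slow job that a rare interrupt may end early, in which case a fair coin decides whether it succeeds. Frequent interrupts are harmful when much time remains, and helpful when little remains. We offer two ways to start the job, so that one of them is feasible at every interrupt rate. A checker can then ignore the interrupts, but a synthesizer has to measure them.

Fix integers $K\ge1$ and $M\ge2$, and let $\varrho=M^{-1/K}$. A \emph{timer} has an entry state and states $c_1,\dots,c_K,d_2,\dots,d_K$. Write $c_{K+1}$ for its exit and $d_{K+1}$ for its entry. The entry moves to $c_1$. State $c_i$ moves to $c_{i+1}$ with probability $\varrho$, and otherwise to $d_{i+1}$. State $d_i$ moves to $d_{i+1}$. A pass through the timer takes $K+1$ steps and exits with probability $1/M$.

The MDP has two timers, with entries $\st{wait}$ and $\st{work}$, and four more states $s_0$, $\st{toss}$, $\st{goal}$ and $\st{fail}$. We take $S_1=\{\st{goal}\}$ and $S_0=\{\st{fail}\}$.
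\begin{itemize}
\item At $s_0$, action \emph{now} moves to $\st{work}$ or $\st{fail}$ with probability $1/2$ each. Action \emph{later} moves to $\st{wait}$. No other state offers a choice.
\item The exit of the $\st{wait}$ timer is $\st{work}$. The exit of the $\st{work}$ timer is $\st{goal}$.
\item The entry $\st{work}$ is modified: it moves to $\st{toss}$ with probability $1/M$ (the interrupt), and otherwise to its $c_1$.
\item State $\st{toss}$ moves to $\st{goal}$ or $\st{fail}$ with probability $1/2$ each.
\end{itemize}
This defines $P$ on $4K+4$ states. Set $T=(K+1)M+1$ and $p=0.3$.

\begin{theorem}\label{thm:finlow}
There are absolute constants $c,M_0>0$ such that, for all $K\ge1$ and $M\ge M_0$, this MDP has $V^*(P)\ge0.32$ and
\[
\Cs\ge cM,\qquad 0<\Cc\le K^3M^{1/K}/c.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the two values.} For $Q\in\Q$, let $a$ be the probability that \emph{now} moves to $\st{work}$, let $b$ be the probability that $\st{toss}$ moves to $\st{goal}$, and let $q$ be the interrupt probability. Let $\mu$ and $\nu$ be the products of the probabilities of the moves $c_i\to c_{i+1}$ in the $\st{work}$ and $\st{wait}$ timers.

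A pass from $\st{work}$ ends the job with probability $r=q+(1-q)\mu$. Given that it does, the job succeeds with probability $u=b+(1-b)(1-q)\mu/r$. The deadline allows exactly $M$ passes in total. With $G_r,G_\nu$ independent geometric variables on $\{1,2,\dots\}$ with parameters $r,\nu$,
\begin{align*}
V^{\mathrm{now}}(Q)&=au\,\pr(G_r\le M),\\
V^{\mathrm{later}}(Q)&=u\,\pr(G_\nu+G_r\le M).
\end{align*}
These formulas do not involve $K$. The value of any policy is a convex combination of the two, with weights that do not depend on $Q$.

Suppose that $M\to\infty$, that $2a,2b,M\mu,M\nu\to1$, and that $1+Mq\to\lambda\in[1,\infty]$. Then $Mr\to\lambda$ and $u\to\frac12(1+\frac1\lambda)$. Also, $G_\nu/M$ and $G_r/M$ converge in law to exponential variables of rates $1$ and $\lambda$, where rate $\infty$ means the constant $0$. The two values therefore converge to
\begin{align*}
f(\lambda)&=\tfrac14\bigl(1+\tfrac1\lambda\bigr)\bigl(1-e^{-\lambda}\bigr),\\
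g(\lambda)&=\tfrac12\bigl(1+\tfrac1\lambda\bigr)\Bigl(1-\frac{\lambda e^{-1}-e^{-\lambda}}{\lambda-1}\Bigr),
\end{align*}
both extended continuously to $[1,\infty]$. The model $P$ has $\lambda=2$ and $f(2)>0.324$, so $V^*(P)\ge0.32$ for large $M$.

\emph{Step 2: one action is always feasible.} The function $(\lambda+1)(1-e^{-\lambda})-1.22\lambda$ has second derivative $(1-\lambda)e^{-\lambda}$, so it is concave for $\lambda\ge1$. It is positive at $\lambda=1$ and at $\lambda=4$. Hence $f\ge0.305$ on $[1,4]$. For $\lambda\ge4>e/(e-2)$, dropping the term $e^{-\lambda}$ gives
\[
2g(\lambda)\ge1-\frac1e+\frac1\lambda-\frac2{e(\lambda-1)}\ge1-\frac1e>0.63.
\]
So $\max\{f,g\}\ge0.305$ on $[1,\infty]$.

It follows that there are absolute constants $\xi\in(0,1]$ and $M_0$ such that, for $M\ge M_0$ and \emph{every} $q$,
\begin{equation}\label{eq:anyq}
2a,\,2b,\,M\mu,\,M\nu\in[e^{-\xi},e^{\xi}]\ \Longrightarrow\ V^*(Q)>0.3.
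\end{equation}
Otherwise, take counterexamples with $\xi\to0$ and $M\to\infty$. Along a subsequence $1+Mq$ converges in $[1,\infty]$, and Step~1 gives a contradiction.

\emph{Step 3: checking.} Let $w$ be uniform on the $2K+2$ rows that determine $a,b,\mu,\nu$, and let $Q\in\Bt$. By~\eqref{eq:anyq}, in one of these rows a probability $\alpha\in\{1/2,\varrho\}$ of $P$ has become $\alpha e^y$ with $|y|>\xi/K$. The function $e^y-1-y$ increases away from $0$ and is at least $y^2/3$ on $[-1,1]$. Since $\alpha\ge\varrho/2$, inequality~\eqref{eq:term} gives, in that row,
\[
D_x(P,Q)\ge\alpha(e^y-1-y)\ge\varrho\xi^2/(6K^2).
\]
Thus $I(P,w,\Bt)\ge\varrho\xi^2/(24K^3)$, and Theorem~\ref{thm:rates} gives the upper bound on $\Cc$. The proof of Theorem~\ref{thm:finup} shows that $\Cc>0$.

\emph{Step 4: synthesis.} We have
\begin{align*}
f(1)+f(\infty)&=\tfrac12(1-\tfrac1e)+\tfrac14<0.57,\\
g(1)+g(\infty)&=(1-\tfrac2e)+\tfrac12(1-\tfrac1e)<0.59.
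\end{align*}
Fix a small constant $z_1>0$ and a large constant $z_2$. Let $Q^i$ equal $P$, except that its interrupt probability is $z_i/M$. By Step~1, for large $M$ both actions, and hence all policies, satisfy $V^\pi(Q^1)+V^\pi(Q^2)<0.6$. So every policy is infeasible for $Q^1$ or for $Q^2$.

Each $Q^i$ differs from $P$ in one row. Bounding the divergence there by the $\chi^2$-divergence gives
\[
D_x(P,Q^i)\le\frac{(z_i-1)^2}{z_i(M-z_i)}=O(1/M).
\]
Lemma~\ref{lem:cover}, with $n=2$ and $k=1$, gives $\Cs\ge cM$.
\end{proof}

\begin{remark}
For $K=2$, the topology is fixed and has twelve states, and the price is $\Omega(\sqrt T)$. For $M=2^K$, we have $N=4K+2$ and
\[
\Cc=O(N^3),\qquad\Cs=\Omega(2^{N/4}).
\]
The price is then $\Omega(T/\log^4T)$, which matches Theorem~\ref{thm:finup} up to logarithmic factors. By Remark~\ref{rem:robust}, methods based on robust value iteration need exponentially many samples on this family.
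\end{remark}

\begin{remark}
The separation does not require a small $\delta$. For every $\delta\le1/8$, Lemma~\ref{lem:cover} shows that synthesis takes $\Omega(M\log(1/\delta))$ samples in expectation. A checker can sample each row of Step~3 $O(K^2M^{1/K}\log(K/\delta))$ times. It answers true if each estimate is within a factor $e^{\xi/(2K)}$ of the corresponding $\alpha$, and otherwise runs Algorithm~\ref{alg} at level $\delta/2$. By~\eqref{eq:anyq} and the multiplicative Chernoff bounds, this is $\delta$-correct, and under $P$ the first stage succeeds with probability at least $1-\delta$.
\end{remark}

\subsection{Infinite Time Horizon}

In the last example, the worst interrupt rate depends on the time that remains, so no single model is worst for all policies. Without a deadline, a worst model exists. The next lemma is the undiscounted form of a known property of rectangular robust MDPs~\cite{iyengar,nilim}.

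\begin{lemma}\label{lem:saddle}
Let $T=\infty$, and let $\mathcal U=\prod_x\mathcal U_x\subseteq\Q$ be a product of nonempty compact sets. There are $\pi\in\Pi_0$ and $Q^*\in\mathcal U$ such that $V^\pi(Q)\ge V^*(Q^*)$ for all $Q\in\mathcal U$.
\end{lemma}

\begin{proof}
For $\gamma\in(0,1)$, let $V^\pi_\gamma$ be the value when reaching $S_1$ at time $t$ pays $\gamma^t$. By contraction, the equations
\[
v(s)=\gamma\max_a\min_{q\in\mathcal U_{(s,a)}}\sum_{s'}q(s')v(s'),
\]
with $v=0$ on $S_0$ and $v=1$ on $S_1$, have a solution. Let $Q_\gamma$ select a minimizer in every row, and let $\pi_\gamma$ select a maximizer at every state. Then $v$ is the optimal discounted value of $Q_\gamma$. For each $Q\in\mathcal U$, it is also a subsolution of the evaluation equations of $\pi_\gamma$. Hence, for all $\pi'\in\Pi_0$, $Q\in\mathcal U$ and $\gamma'\le\gamma$,
\[
V^{\pi'}_{\gamma'}(Q_\gamma)\le v(s_0)\le V_\gamma^{\pi_\gamma}(Q)\le V^{\pi_\gamma}(Q).
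\]
Let $\gamma\uparrow1$ along a sequence on which $\pi_\gamma=\pi$ is constant and $Q_\gamma\to Q^*$. Discounted values are continuous in the model, so $V^{\pi'}_{\gamma'}(Q^*)\le V^\pi(Q)$. Now let $\gamma'\uparrow1$ and maximize over $\pi'$.
\end{proof}

\begin{theorem}\label{thm:infup}
If $T=\infty$ and $V^*(P)>p$, then $\Cs\le N\,\Cc$. Deterministic memoryless witnesses suffice for this bound.
\end{theorem}

\begin{proof}
Let $0<r<\sup_wI(P,w,\Bt)$, and let
\[
\mathcal U=\{Q\in\Q:D_x(P,Q)\le r\text{ for all }x\}.
\]
This is a product of compact sets, and it is disjoint from $\Bt$ by the choice of $r$. By Lemma~\ref{lem:saddle}, some $\pi\in\Pi_0$ is feasible throughout $\mathcal U$.

Let $w$ be uniform on the $N$ rows $(s,\pi(s))$. Only these rows affect $V^\pi$, so every $Q\in B_\pi$ has $D_x(P,Q)>r$ in one of them. Hence $I(P,w,B_\pi)\ge r/N$. Let $r$ increase to the supremum and apply Theorem~\ref{thm:rates}.
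\end{proof}

This bound is independent of the number of actions, the margin and the transition probabilities. To show that it is tight, we build an MDP with $n$ components. Every policy relies on more than $n/4$ of them, yet any $n/4$ of them can be avoided. A synthesizer must verify each component that its policy relies on. A checker only has to verify that most components are sound.

\begin{theorem}\label{thm:inflow}
Let $T=\infty$. There is a constant $c>0$ such that, for infinitely many $N$, some MDP with at most two actions per state and some $p<V^*(P)$ satisfy $\Cs\ge cN\,\Cc>0$. With $cN/\log N$ in place of $cN$, the MDP can be chosen acyclic apart from its absorbing states, with all nonzero probabilities in $\{1/2,1\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: a circuit.} Let $n$ be a power of two. We need a circuit of binary AND and OR gates, with $n$ inputs, size $O(n)$ and depth $d=O(\log n)$, with the following property:
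\begin{quote}
$(\ast)$ For $b\in\{0,1\}$, if at most $n/4$ inputs differ from $b$, then the output is $b$.
\end{quote}
We use the standard construction from compressors~\cite{pippenger}. Given $m\ge2$ wires, form $m/2$ majority gates, each on $67$ wires drawn uniformly and independently. Fix a set $Z$ of at most $m/4$ wires. By Hoeffding's inequality, a gate has most of its inputs in $Z$ with probability at most $e^{-67/8}$. The probability that, for some such $Z$, this happens to more than $m/8$ gates is at most
\[
2^m\,2^{m/2}\,e^{-67m/64}<1.
\]
So some wiring halves the number of wires while keeping the fraction that differ from $b$ at most $1/4$. Stack $\log_2n$ such layers, and replace each majority gate by a fixed AND/OR formula.

\emph{Step 2: the MDP.} The gates are states, and $s_0$ is the output gate. At an OR gate, the policy chooses which of the two children to move to. At an AND gate, a fair coin chooses. Each input is the entry of a separate copy of a \emph{component}. This is a Markov chain that ends almost surely in $\st{goal}\in S_1$ or $\st{fail}\in S_0$.

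Let $\varphi$ be the failure probability of a component, as a function of its rows, and let $\theta=2^{-d}/n$. In Step~5 we construct components with the following properties, for some $\beta,\kappa>0$ and an absolute constant $c_0>0$.
\begin{itemize}
\item[(a)] Some choice of the rows has $\varphi\ge\beta$, with $D_x\le\kappa$ in every row.
\item[(b)] For every choice with $\varphi\ge\theta\beta$, the average of $D_x$ over the rows of the component is at least $c_0\kappa$.
\end{itemize}
Set $p=1-\theta\beta$. By (b), the true components have $\varphi<\theta\beta$, so $V^*(P)>p$. By (a), the set $\Bt$ is nonempty, so $\Cc>0$.

\emph{Step 3: checking.} Given $Q$, assign $0$ to the inputs whose component has $\varphi\ge\theta\beta$, and $1$ to the others. Suppose that at most $n/4$ inputs get $0$. By $(\ast)$, the output is $1$. A policy that always chooses a child of value $1$ then reaches only inputs of value $1$, whatever the probabilities at the AND gates. So $V^*(Q)>p$.

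Every $Q\in\Bt$ therefore has more than $n/4$ components with $\varphi\ge\theta\beta$. With $w$ uniform on the rows of all components, (b) gives $I(P,w,\Bt)\ge c_0\kappa/4$. Hence $\Cc\le4/(c_0\kappa)$.

\emph{Step 4: synthesis.} Fix a policy $\pi$, and let $H$ be the set of components that it enters with probability at least $\theta$ under $P$. We claim that $|H|>n/4$. Otherwise, assign $1$ to $H$ and $0$ to the other inputs. By $(\ast)$, the output is $0$. From a gate of value $0$, the next state has value $0$ with probability at least $1/2$, whichever action is taken. So $\pi$ enters a component outside $H$ with probability at least $2^{-d}=n\theta$. This contradicts the definition of $H$.

Let $Q^i$ be $P$ with component $i$ changed as in (a). This does not change the probability of entering that component, so $V^\pi(Q^i)\le1-\theta\beta=p$ for $i\in H$. Each row is changed in at most one $Q^i$. Lemma~\ref{lem:cover} gives $\Cs\ge n/(4\kappa)$, and the price is at least $c_0n/16$.

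\emph{Step 5: the components.} For the first claim, use two states and a small parameter $\eta$. The entry moves to $\st{goal}$ with probability $q_1$, moves to the second state with probability $q_2$, and otherwise stays. The second state moves to $\st{fail}$ with probability $q_3$, and otherwise returns to the entry. Then
\[
\varphi=\frac{q_2q_3}{q_1+q_2q_3}.
\]
Under $P$, let $q_1=q_2=q_3=\eta$. Changing $q_1$ to $\eta^2$ gives (a) with $\beta=1/2$ and $\kappa=\eta\log(1/\eta)$.

For (b), suppose the average divergence is below $\kappa/8$, so that each of the two rows has divergence below $\kappa/4$. By~\eqref{eq:term}, $q_1\ge\eta^{5/4}/e$. Since $\eta\log(\eta/q)-\eta+q\ge q/2-\eta\log2$, we also have $q_2,q_3\le\kappa$ when $\eta\le1/16$. Therefore
\[
\varphi\le e\,\eta^{3/4}\log^2(1/\eta),
\]
which is below $\theta/2$ for small $\eta$. So (b) holds with $c_0=1/8$, and $N=O(n)$.

For the second claim, use a line of $L=\lceil\log(1/\theta)/\log(6/5)\rceil$ states. State $i$ advances with probability $q_i$, and otherwise moves to $\st{goal}$. Advancing from the last state leads to $\st{fail}$, so $\varphi=\prod_iq_i$. Under $P$, let every $q_i=1/2$. Write $\psi(q)$ for the divergence from a fair coin to a coin of bias $q$.

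Setting every $q_i=3/4$ gives (a) with $\beta=(3/4)^L$ and $\kappa=\psi(3/4)$. If $\varphi\ge\theta\beta\ge(5/8)^L$, then the arithmetic mean of the $q_i$ is at least $5/8$. The function $\psi$ is convex, and increasing on $[1/2,1)$, so the average divergence is at least $\psi(5/8)$. This is (b), and $N=O(n\log n)$.
\end{proof}

\section{Thresholds Close to the Optimal Value}\label{sec:local}

Both constructions use alternatives that change some probabilities by large factors. We now show that the saving disappears when only small changes matter. Fix $P$ and $T\le\infty$ with $v=V^*(P)\in(0,1)$, and let $\Pi^*\subseteq\Pi_0$ be the policies that are optimal for $P$.

A \emph{direction} $h$ assigns to each row $x$ a vector $h_x$ on its support whose entries sum to zero. Let $\|h_x\|^2=\sum_{s'}h_x(s')^2/P_x(s')$, so that
\begin{equation}\label{eq:quad}
D_x(P,P+h)=(\tfrac12+o(1))\|h_x\|^2\quad\text{as }h\to0.
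\end{equation}
Let $\|\cdot\|_*$ be the dual norm, let $g^\pi$ be the derivative of $V^\pi$ at $P$, and set
\[
\sigma=\min\Bigl\{\sum_x\|g_x\|_*:\ g\in\operatorname{conv}\{g^\pi:\pi\in\Pi^*\}\Bigr\}.
\]
The next lemma shows that $\sigma>0$. For finite $T$ this needs an argument, since a change in one row can hurt one optimal policy and help another.

\begin{lemma}\label{lem:descent}
There is a direction $h$ with $\langle g^\pi,h\rangle<0$ for all $\pi\in\Pi^*$.
\end{lemma}

\begin{proof}
For a function $F$ on $S$, define
\[
h^F_x(s')=-P_x(s')\bigl(F(s')-\E_{P_x}F\bigr).
\]
We use the fact that an optimal policy attains the optimal value from every state and time that it reaches with positive probability.

For $T=\infty$, take $F=V_\infty$. Differentiating the evaluation equations gives $\langle g^\pi,h^F\rangle=-\sum_xm_x\operatorname{Var}_{P_x}(V_\infty)$. The sum is over the rows at states of positive value, and $m_x$ is the expected number of uses of $x$. Along a path of $\pi$ from $s_0$ to $S_1$, the value changes from $v$ to $1$. So some term is positive.

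For $T<\infty$, let $x_t$ be the row used when $t+1$ steps remain. Then
\[
\langle g^\pi,h^F\rangle=-\sum_{t=0}^{T-1}\E^\pi_P\bigl[\operatorname{Cov}_{P_{x_t}}(F,V_t)\bigr],
\]
where the terms after absorption are zero. Let $J=J(\pi)$ be the least $t$ such that, with positive probability, $V_t$ is not constant on the support of $x_t$. It exists because the value starts at $v$ and ends in $\{0,1\}$. The terms with $t<J$ vanish. The value does not change during the last $J$ steps, so $V_J\in\{0,1\}$ on the support of $x_J$.

Let $F_j$ be the indicator of $\{V_j=1\}$. For $t\ge j$, we have $V_t=1$ wherever $F_j=1$, so $\operatorname{Cov}_{P_x}(F_j,V_t)\ge0$ in every row. Hence $\langle g^\pi,h^{F_j}\rangle\le0$ for $j\le J$. The inequality is strict for $j=J$, because $F_J=V_J$ on the support of $x_J$. Since $\Pi^*$ is finite, $h=\sum_{j<T}\zeta^jh^{F_j}$ works for all small $\zeta>0$.
\end{proof}

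\begin{theorem}\label{thm:local}
As $\Delta=v-p$ decreases to $0$, both $\Cc$ and $\Cs$ equal $(2+o(1))\sigma^2/\Delta^2$. In particular, the price of a witness tends to $1$.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$. By the minimax theorem, there is a direction $h$ with $\max_x\|h_x\|\le1$ and $\langle g^\pi,h\rangle\le-\sigma$ for all $\pi\in\Pi^*$. Let $Q=P+(1+\varepsilon)(\Delta/\sigma)h$. Policies in $\Pi^*$ have $V^\pi(Q)\le v-(1+\varepsilon)\Delta+O(\Delta^2)$. The other policies in $\Pi_0$ have values bounded away from $v$. So $Q\in\Bt$ for small $\Delta$, and Theorem~\ref{thm:rates} with~\eqref{eq:quad} gives
\[
\Cc\ge\frac{(2-o(1))\sigma^2}{(1+\varepsilon)^2\Delta^2}.
\]

Conversely, let $g$ attain the minimum that defines $\sigma$. Let $\bar\pi$ draw a policy from $\Pi^*$ at the start, with the convex weights of $g$. Then $V^{\bar\pi}$ has value $v$ and derivative $g$ at $P$. With $m$ the number of rows, set
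\[
w_x=(1-\varepsilon)\|g_x\|_*/\sigma+\varepsilon/m.
\]
Suppose that $\sum_xw_xD_x(P,Q)\le(1-2\varepsilon)\Delta^2/(2\sigma^2)$. By Pinsker's inequality, $u=Q-P$ is $O(\Delta)$. The Cauchy--Schwarz inequality and~\eqref{eq:quad} give
\[
\langle g,u\rangle^2\le\sum_x\frac{\|g_x\|_*^2}{w_x}\sum_xw_x\|u_x\|^2\le\frac{1-2\varepsilon+o(1)}{1-\varepsilon}\,\Delta^2.
\]
So $V^{\bar\pi}(Q)=v+\langle g,u\rangle+O(\Delta^2)>p$ for small $\Delta$, uniformly over such $Q$. Theorem~\ref{thm:rates} gives $\Cs\le2\sigma^2/((1-2\varepsilon)\Delta^2)$. Since $\Cc\le\Cs$ and $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

We compared the sample cost of confirming that a feasible policy exists with the cost of certifying one. The worst ratio is $\Theta(N)$ for unbounded until. For bounded until at a constant margin, it is $T$ up to logarithmic factors and can be exponential in $N$. On a fixed model and horizon, the ratio tends to one as the margin vanishes. Our separations rely on a known topology and on sampling rows at will. The price of a witness remains open when the topology is unknown, or when only paths from the initial state can be sampled.

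\end{document}
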